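# A Short Proof that Efficient Spanning Trees and Efficient Paths Need Not Be Connected

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrgott and Klamroth showed that the efficient solutions of the multiple criteria spanning tree and shortest path problems need not be connected under adjacency. They also showed that every instance extends to one where connectedness fails. We derive both results from three identities between small integers. For spanning trees the counterexample is a triangle and a pentagon with one common node. Attaching it once, suitably scaled, to any connected graph with at least two nonnegative cost functions proves the extension theorem. The same argument applies to paths, where the extension moves the target node, as in the original theorem. Neither an enumeration of efficient solutions nor an iteration is needed.

## 1 Introduction and General Results

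A multiple criteria combinatorial optimization problem has the form

$$\min\ c(x)=(c^1(x),\dots,c^Q(x)) \qquad \text{s.t. } x\in X,$$

where $X$ is finite and $Q\ge 2$. Here $X$ will consist of spanning trees or paths of a graph, and $c(x)$ is the sum of the nonnegative cost vectors of the edges of $x$. Vectors are compared componentwise. A solution $x'$ *dominates* $x$ if $c(x')\le c(x)$ and $c(x')\ne c(x)$. A solution is *efficient* if no solution dominates it. Because $X$ is finite, for each $x\in X$ there is an efficient $x'$ with $c(x')\le c(x)$.

Local search among efficient solutions can reach all of them only if they form a connected set. Naccache [10] proved topological connectedness of the nondominated outcomes under convexity and compactness assumptions, and Isermann [8] proved that the efficient bases of a linear program are connected by pivots. Combinatorial analogues were asserted for paths in [9] and conjectured for matroids in [2].

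Ehrgott and Klamroth [3] refuted both. Their counterexample (Theorem 4 of the preprint version) has 13 nodes and 18 edges. It is verified by listing the 12 efficient solutions among 27 candidates. Their extension theorem (Theorem 5 there) is proved by a separate argument, in which two constructions are applied repeatedly to lower the number of efficient neighbours of one solution until none is left.

Gorski, Klamroth and Ruzika [5] extended these negative results and treated further problems. Admitting weakly efficient solutions does not restore connectedness [4, 5]. For matroids, connectedness does hold for the supported efficient bases [2], and for all efficient bases when there are two criteria and one has binary costs [6]. A recent overview is given in [1].

We prove both theorems of [3] by a single argument which uses none of the results above. Several devices in it are borrowed:

- Parallel two-edge routes joined in series are used in [3].
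- Cycles with a common node are a familiar source of spanning tree examples, see for instance [1].
- Costs on a line of slope $-1$ are standard in constructions of large efficient sets, as in [7].
- Instances with costs on widely separated scales are joined in [5].

What is new, to our knowledge, is the reduction to sums of integers from the two sets in Section 2.3.

## 2 Combinatorial Problems

### 2.1 The Shortest Path Problem

Let $G$ be a connected graph, directed or undirected. The feasible solutions are the simple paths from a node $s$ to a node $t$. The bases of the usual flow formulation are spanning trees of $G$, with orientations ignored. As in [3], two distinct paths are *adjacent* if they are represented by adjacent bases. In particular, adjacent paths lie in two spanning trees which differ by one exchange of edges.

### 2.2 The Spanning Tree Problem

Let $G$ be a connected undirected graph. The feasible solutions are its spanning trees, and two of them are *adjacent* if they differ by one exchange of edges.

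**Definition 1 ([3])** *The efficiency graphs $\mathcal{EG}^T(G)$ and $\mathcal{EG}^{P(s,t)}(G)$ have as nodes the efficient spanning trees and the efficient $s$–$t$ paths of $G$, respectively. Their edges are the adjacent pairs.*

In both problems two adjacent solutions are contained in a spanning tree plus one edge. This gives the only property of adjacency that we need:

$(*)$ *The union of two adjacent solutions contains at most one cycle, orientations being ignored.*

### 2.3 A Small Counterexample to the Connectivity Conjecture

**Theorem 1** *There are instances with two criteria and nonnegative integer costs for which $\mathcal{EG}^T(G)$ and $\mathcal{EG}^{P(s,t)}(G)$, respectively, are not connected.*

Let

$$A=\{-1,0,1\},\qquad B=\{-3,-2,0,2,3\}.$$

The pairs $(i,j)\in A\times B$ have two properties.

**(a)** *The only pair with sum $0$ is $(0,0)$.*

**(b)** *Every pair with exactly one zero entry has the same sum as some pair with no zero entry.*

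Property (a) holds because $\pm1\notin B$. Property (b) consists of the identities

$$1+0=(-1)+2,\qquad 0+2=(-1)+3,\qquad 0+3=1+2$$

and their negatives. We choose costs which depend only on the sum, apart from a small penalty for each zero entry.

**Example 1** Put $w(0)=(1,1)$ and $w(k)=(3k,-3k)$ for $k\neq0$.

The graph $H_T$ consists of a triangle and a pentagon with one common node. The edges of the triangle are labelled by $A$ and those of the pentagon by $B$. An edge with label $k$ costs $(9,9)-w(k)$. A spanning tree is obtained by *omitting* one edge $i\in A$ and one edge $j\in B$.

The graph $H_P$ consists of three routes from $v$ to $u$, labelled by $A$, followed by five routes from $u$ to $t$, labelled by $B$. Each route has two edges and its own middle node. In the directed case all edges point towards $t$. On a route with label $k$ the first edge costs $(9,9)+w(k)$ and the second costs zero. A $v$–$t$ path is obtained by *choosing* one route $i\in A$ and one route $j\in B$.

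**Proof of Theorem 1:**
In both graphs the feasible solutions are the pairs $(i,j)\in A\times B$. Up to an additive constant, which we ignore, their costs are $w(i)+w(j)$. If two solutions differ in both entries, their union contains two cycles, so by $(*)$ they are not adjacent.

The pair $(0,0)$ costs $(2,2)$. By (a), every other pair has a cost component of at least $3|i+j|\ge3$. Hence $(0,0)$ is efficient. It is not the only efficient pair, since it does not minimize the first criterion.

A pair adjacent to $(0,0)$ has exactly one zero entry. By (b), some other pair is cheaper by $(1,1)$. So $(0,0)$ has no efficient neighbour. □

### 2.4 Generalization

Let $G=(V,E)$ be a connected graph with costs $c:E\to\mathbb R^Q_+$, where $Q\ge2$. For the path problem let $s,v\in V$ be given, with $v$ reachable from $s$. (A graph that fails these connectivity assumptions can first be supplied with additional edges of cost zero.)

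We scale Example 1 so that the costs in $G$ cannot make up for a change of the sum $i+j$. Put

$$M=3+\sum_{e\in E}\bigl(c^1(e)+c^2(e)\bigr),\qquad \mathbf 1=(1,\dots,1),\qquad d=(1,-1,\dots,-1),$$

where both vectors lie in $\mathbb R^Q$.

**Extension:**
In Example 1 take $w(0)=\mathbf 1$ and $w(k)=Mk\,d$ for $k\ne0$, and replace $(9,9)$ by $3M\mathbf 1$. All edge costs are nonnegative because $|k|\le 3$. Form $\tilde G_T$ by identifying one node of $H_T$ with one node of $G$. Form $\tilde G_P$ by identifying the node $v$ of $H_P$ with the node $v$ of $G$. The edges of $G$ keep their costs.

The old and the new part share just one node. Hence the spanning trees of $\tilde G_T$ and the $s$–$t$ paths of $\tilde G_P$ are exactly the triples $(F,i,j)$, where $(i,j)\in A\times B$ and $F$ is a spanning tree or an $s$–$v$ path of $G$, respectively. Let $z\in\{0,1,2\}$ be the number of zero entries of $(i,j)$. In either problem the cost of a triple is

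$$\tilde c(F,i,j)=C+M(i+j)\,d+c(F)+z\mathbf 1, \tag{1}$$

where the vector $C$ is constant.

**Lemma 1** *In both problems, the values of $z$ taken by efficient solutions are exactly $0$ and $2$.*

**Proof:**
If $z=1$, keep $F$ and replace $(i,j)$ according to (b). By (1) this lowers the cost by $\mathbf 1$. So no efficient solution has $z=1$.

Next suppose that $\tilde c(F',i',j')\le\tilde c(F,i,j)$, and let $\Delta=(i'+j')-(i+j)$. For every triple, the first two components of $c(F)+z\mathbf 1$ lie in $[0,M-1]$. The first criterion in (1) therefore gives $M\Delta\le M-1$, and the second gives $-M\Delta\le M-1$. As $\Delta$ is an integer, $\Delta=0$.

Every solution costs at least as much as some efficient solution. Consequently every sum $i+j$ is attained by an efficient solution. One with sum $0$ has $z=2$ by (a). One with sum $1$ has $z\ne2$, and hence $z=0$. □

**Theorem 2** *Let $G$ be a connected graph with $Q\ge2$ nonnegative cost functions.*

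1. *If $G$ is undirected, it is a subgraph of a graph $\tilde G_T$ with 8 additional edges such that $\mathcal{EG}^T(\tilde G_T)$ is not connected.*
2. *If $v$ is reachable from $s$ in $G$, then $G$ is a subgraph of a graph $\tilde G_P$ with 16 additional edges and a new target node $t$ such that $\mathcal{EG}^{P(s,t)}(\tilde G_P)$ is not connected.*

*In both cases the costs on the larger graph are nonnegative and agree with the given costs on $G$.*

**Proof:**
By Lemma 1 the efficient solutions fall into two nonempty classes, with $z=0$ and $z=2$. Solutions from different classes differ in both $i$ and $j$. Their union thus contains two cycles, and by $(*)$ they are not adjacent. □

The argument in [3] assumes that $G$ has an efficient solution which is not lexicographically minimal. No such assumption is needed here. If $G$ is a single node and $Q=2$, then $M=3$ and we recover Example 1.

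The replacement in Lemma 1 improves every criterion strictly. A solution with $z=1$ is therefore not even weakly efficient, and Theorem 2 also holds for the graph of weakly efficient solutions.

### 2.5 Larger Neighbourhoods

The proof of the two theorems of [3] is now complete. That paper also asks whether some other notion of adjacency restores connectedness. Our argument shows that exchanges of a fixed number of edges do not.

**Theorem 3** *For every $r\ge2$ there is a graph with $5r-2$ edges and two nonnegative integer cost functions with the following property. It has more than one efficient spanning tree, and one of them, $T_0$, satisfies $|T_0\setminus T|=r$ for every other efficient spanning tree $T$.*

**Proof:**
Let $L_1=A$ and $N_1=1$, and define

$$L_{p+1}=\{0,\ \pm(N_p+1),\ \pm(N_p+2)\},\qquad N_{p+1}=2N_p+2.$$

Thus $L_2=B$. Write $\sigma(x)$ for the sum of the entries of $x\in L_1\times\dots\times L_p$. We claim:

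**(a′)** If $x\ne0$, then $1\le|\sigma(x)|\le N_p$.

**(b′)** Every integer $n$ with $1\le|n|\le N_p$ equals $\sigma(x)$ for some $x$ with no zero entry.

Both claims are clear for $p=1$. Assume them for $p$. Appending a zero leaves the sum unchanged, while appending a nonzero element of $L_{p+1}$ gives a sum of absolute value between $1$ and $2N_p+2$. This proves (a′) for $p+1$.

Adding $N_p+1$ to the numbers $\pm1,\dots,\pm N_p$ yields all of $1,\dots,2N_p+2$ except $N_p+1$ and $2N_p+2$. These two are obtained by adding $N_p+2$ to $-1$ and to $N_p$. Negative sums follow by symmetry, which proves (b′) for $p+1$.

Now take $r$ cycles with one common node, and label their edges by $L_1,\dots,L_r$. Put $M=r+1$, $w(0)=(1,1)$ and $w(k)=(Mk,-Mk)$ for $k\neq 0$. Give an edge with label $k$ the cost $MN_r(1,1)-w(k)$, which is nonnegative. Up to a constant, the tree which omits the edges $x\in L_1\times\dots\times L_r$ costs

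$$M\sigma(x)(1,-1)+z(1,1),$$

where $z$ is the number of zero entries of $x$.

The tree $T_0$ given by $x=0$ costs $(r,r)$. By (a′), every other tree has a cost component of at least $M>r$, so $T_0$ is efficient. It is not the only efficient tree, since it does not minimize the first criterion. By (a′) and (b′), every $x\ne0$ with a zero entry is dominated. Hence every other efficient tree differs from $T_0$ in all $r$ cycles. □

## 3 Conclusions and Future Research

Both theorems of Ehrgott and Klamroth follow from properties (a) and (b). The first keeps the choice $(0,0)$ efficient, and the second makes all its neighbours dominated. The pairs in $A\times B$ are also the bases of a partition matroid of rank two on eight elements. The proof of Theorem 1 therefore covers partition matroids, and with them transversal matroids, for which [3] notes the same failure.

We have not shown that eight edges is the least possible number for spanning trees, and it would be of interest to determine that minimum. The costs in Theorem 3 grow exponentially with $r$. This raises the question of how large an exchange is needed to connect the efficient trees when the costs are integers of bounded size.

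## References

[1] O. Bachtler, F. Fritz, and S. Ruzika. An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615, 2026.

[2] M. Ehrgott. On matroids with multiple objectives. *Optimization*, 38:73–84, 1996.

[3] M. Ehrgott and K. Klamroth. Connectedness of efficient solutions in multiple criteria combinatorial optimization. *European Journal of Operational Research*, 97:159–166, 1997. Also Preprint 265, Fachbereich Mathematik, Universität Kaiserslautern.

[4] J. Gorski. *Multiple Objective Optimization and Implications for Single Objective Optimization*. Dissertation, Bergische Universität Wuppertal, 2010.

[5] J. Gorski, K. Klamroth, and S. Ruzika. Connectedness of efficient solutions in multiple objective combinatorial optimization. *Journal of Optimization Theory and Applications*, 150:475–497, 2011.

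[6] J. Gorski, K. Klamroth, and J. Sudhoff. Biobjective optimization problems on matroids with binary costs. arXiv:2108.00709, 2021.

[7] H.W. Hamacher and G. Ruhe. On spanning tree problems with multiple objectives. *Annals of Operations Research*, 52:209–230, 1994.

[8] H. Isermann. The enumeration of the set of all efficient solutions for a linear multiple objective program. *Operational Research Quarterly*, 28:711–725, 1977.

[9] E.Q.V. Martins. On a multicriteria shortest path problem. *European Journal of Operational Research*, 16:236–245, 1984.

[10] P.H. Naccache. Connectedness of the set of nondominated outcomes in multicriteria optimization. *Journal of Optimization Theory and Applications*, 25:459–467, 1978.
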